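# A Sharp Boundary for Selecting the Narrow Model with Group SCAD and BIC under Independent Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a local model, a few factors with large effects form the narrow model, and the other factors have small nonzero effects. Wang (2013) proved that the group SCAD tuned by BIC identifies the narrow model when the dimension is fixed. We allow the number $M$ of factors to be far larger than the sample size $n$, and the small effects to explain a fixed share of the variance. We assume independent Gaussian covariates, factors of bounded size, a narrow model of size $o(\min\{M,n/\log M\})$, and small effects of norm at most $b=O(\sqrt{\log M/n})$. A whitened group SCAD with a BIC-type selector is shown to be consistent above an explicit signal boundary, without knowledge of the variance components. Below the boundary, the worst-case error probability of every selector tends to one, provided that the errors are normal and either $M/n\to0$ or $Mb^2\to\infty$. We also find the boundary of the ordinary group SCAD when $b$ is large enough for the small effects to carry their whole share. It is strictly higher if $M=O(n)$, however the tuning parameter is chosen.

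## 1. Introduction

Covariate adjustment of a receiver operating characteristic (ROC) curve often involves many candidate variables. In genetic studies, a few variants may have large effects, while many others are individually negligible but jointly important. Wang [1] expressed ROC regression as a grouped selection problem under a local model, in which coefficients outside a narrow model equal $\delta/\sqrt n$. His main theorem states that the group SCAD [2, 3], tuned by BIC, finds the narrow model with probability tending to one. Since the dimension is fixed, the small effects contribute only $O(1/n)$ to the variance of the response.

Two lines of research treat growing dimensions. The first proves consistency of BIC-type criteria [4–8], recently also for correlated groups [9]. The second determines how strong a signal must be. In the sequence model with $K$ signals among $M$ coordinates, the boundary is $\sqrt{2\log M}+\sqrt{2\log K}$ noise standard deviations [10]; see [11] for groups and [12, 13] for regression with Gaussian designs. The selection theorems in both lines concern exactly sparse vectors. Xiong et al. [14] recover the strong variables of a dense model and allow correlated covariates. They require the strong effects to exceed both their bound on the weak effects and $\sqrt{\log M/n}$ by diverging factors.

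There are also established ways to absorb many small effects. The lava method [15], whose theory concerns estimation and prediction, does so with a ridge penalty. Linear mixed models do so in association testing [16]. Both lead to the same whitening transformation [17], which we borrow.

This paper finds the boundary for selecting the narrow model, including its constant, when the covariates are independent and Gaussian. The small effects are deterministic, their total variance need not vanish, and they may be of the same order as the large effects. Under the conditions of Section 2, a whitened group SCAD attains the boundary. To our knowledge, no sharp selection boundary was previously available for such a model. The effective variance in the boundary is familiar from the linear receivers of Tse and Hanly [18]. What we prove is that it governs exact selection and, under the further conditions of Theorem 3, that no nonlinear rule improves on it.

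The paper is arranged as follows. Section 2 describes the model. Section 3 defines the selector and states the results. Section 4 applies them to ROC regression, and Section 5 is a discussion. The proofs are in the Supplement that follows it.

## 2. The Local Model with Many Small Effects

Consider
$$Y=Z\theta+\varepsilon,\qquad \theta=(\theta_1^T,\dots,\theta_M^T)^T,\tag{1}$$
where $Y\in\mathbb R^n$, factor $m$ has dimension $d_m$, and $d=\sum_m d_m$. Fix $\tau>0$. For $B>b\ge0$, let $\Theta(B)$ consist of all $\theta$ for which some set $S$ of $K$ factors satisfies
$$\min_{m\in S}\|\theta_m\|\ge B,\qquad \max_{m\notin S}\|\theta_m\|\le b,\qquad \sum_{m\notin S}\|\theta_m\|^2\le\tau^2.\tag{2}$$
The set $S$ is the narrow model. Write $\theta=\beta+\gamma$, with $\beta$ supported on $S$ and $\gamma$ on its complement. Put $\ell=\sqrt{\log M/n}$, and let $\bar K$ be the largest number of factors allowed in a fitted model. We assume the following as $n\to\infty$.

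- **(C1)** The entries of $Z$ are independent $\mathcal N(0,1)$, and $d_m\le g$ for a fixed $g$.
- **(C2)** The vector $\varepsilon$ is independent of $Z$, and $\|\varepsilon\|^2/n\to\sigma^2>0$ in probability.
- **(C3)** $M\to\infty$, $d/n\to\phi\in[0,\infty]$, $1\le K\le\bar K$, $K=o(M)$, $\bar K\log M=o(n)$, and $b=O(\ell)$.

Condition (C2) admits i.i.d. errors with only a finite variance.

For $0<\phi<\infty$, define the effective variance $V=V(\sigma^2,r^2,\phi)$ as the positive solution of
$$V=\sigma^2+\frac{\phi r^2V}{\phi V+r^2}.\tag{3}$$
Thus $2V=z+\sqrt{z^2+4\sigma^2r^2/\phi}$, where $z=\sigma^2+r^2-r^2/\phi$. The function $V$ increases in $r^2$, and
$$\sigma^2\le V\le\sigma^2+\phi V,\qquad z\le V\le\sigma^2+r^2.\tag{4}$$
Accordingly, set $V=\sigma^2$ at $\phi=0$ and $V=\sigma^2+r^2$ at $\phi=\infty$. Put
$$v_*^2=V(\sigma^2,\tau^2,\phi),\qquad v_0^2=\sigma^2+\tau^2.$$
Finally, with $N=\min(M,n)$, define
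$$t(v)=\max\left\{v\sqrt{\frac{2\log M}{n}},\ b+v\sqrt{\frac{2\log N}{n}}\right\},\qquad B^*(v)=t(v)+v\sqrt{\frac{2\log K}{n}}.\tag{5}$$
The maximum reflects two sources of false selections: about $M$ negligible effects, and at most $N$ effects of size close to $b$.

## 3. A BIC Selector for the Whitened Group SCAD

### 3.1. Stage 1: Estimation of the Variance Components

Let $\hat\beta$ minimize $\|Y-Z\vartheta\|^2/(2n)+\lambda_0\|\vartheta\|_1$, where $\lambda_0=(\ell^2/\bar K)^{1/4}$. From the residual $\hat w=Y-Z\hat\beta$, form moment estimates in the manner of Dicker [19]:
$$\hat s^2=\|\hat w\|^2/n,\qquad \hat r^2=\hat w^T(ZZ^T-dI)\hat w/n^2.$$
Let $\mathcal H$ be the set of multiples of $1/\lceil\log M\rceil$ in $[0,1)$. Take $\hat h$ to be a point of $\mathcal H$ nearest to $\hat r^2/\hat s^2$, and put
$$\hat v^2=V\big((1-\hat h)\hat s^2,\ \hat h\hat s^2,\ d/n\big).$$

### 3.2. Stage 2: Selection of the Narrow Model

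For $0\le h<1$, let $H_h=\{(1-h)I+hZZ^T/d\}^{-1}$ and $c_h=\operatorname{tr}(Z^TH_hZ)/d$. The whitened loss is
$$L_h(\vartheta)=(Y-Z\vartheta)^TH_h(Y-Z\vartheta)/c_h.$$
The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, with fixed $a>2$. Let $\hat\theta_\lambda$ minimize
$$\tfrac12L_{\hat h}(\vartheta)+\sum_{m=1}^Mp_\lambda(\|\vartheta_m\|)\tag{6}$$
over vectors with at most $\bar K$ nonzero factors, and let $\hat S_\lambda$ be its set of nonzero factors. Fix any $\alpha>0$ and put $\hat t=(1+\alpha)t(\hat v)$. We choose $\hat\lambda\ge0$ to minimize
$$\mathrm{BIC}(\lambda)=\min_{\operatorname{supp}\vartheta\subseteq\hat S_\lambda}L_{\hat h}(\vartheta)+\hat t^{\,2}|\hat S_\lambda|.\tag{7}$$
As in [5], each candidate is refitted before it is scored. The procedure does not use $\sigma$, $\tau$, $K$, or $B$.

**Theorem 1.** *Under (C1)–(C3), if $B\ge(1+2\alpha)B^*(v_*)$, then*
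$$\sup_{\theta\in\Theta(B)}\Pr(\hat S_{\hat\lambda}\ne S)\longrightarrow0.$$

**Remark 2.** The proof also gives the following variants.

1. If $b=o(\ell)$, and in particular if the small effects are $O(n^{-1/2})$, one may put $b=0$ in $\hat t$.
2. The search over $\lambda$ may be limited to any set containing $\hat t$.
3. Any stationary point of (6) with at most $\bar K$ nonzero factors may replace the minimizer.
4. The unconstrained group LASSO ($a=\infty$) may be used, with fits of more than $\bar K$ factors discarded. Every fit is then a convex program.

### 3.3. Optimality

The constant in Theorem 1 cannot be lowered by any method, even one that knows every parameter of the class.

**Theorem 3.** *Assume (C1)–(C3) and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Suppose that $\phi=0$ or $Mb^2\to\infty$. If $b<B\le(1-\alpha)B^*(v_*)$ for a fixed $\alpha>0$, then*
$$\inf_{\hat S}\sup_{\theta\in\Theta(B)}\Pr(\hat S\ne S)\longrightarrow1,$$
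*where the infimum is over all selectors.*

By the *ordinary* group SCAD we mean (6) with $\|Y-Z\vartheta\|^2/n$ in place of $L_{\hat h}$. This is the objective in [1].

**Theorem 4.** *Assume (C1)–(C3), and fix $\alpha>0$.*

*(a) If $B\ge(1+2\alpha)B^*(v_0)$, the ordinary group SCAD is uniformly consistent on $\Theta(B)$ when tuned by (7) with the ordinary loss and $\hat v=\hat s$.*

*(b) If $Mb^2\ge\tau^2$ and $b<B\le(1-\alpha)B^*(v_0)$, there is a sequence $\theta\in\Theta(B)$ with the following property. With probability tending to one, there is no $\lambda\ge0$ at which the ordinary objective has a stationary point with support $S$.*

**Remark 5.** If $\phi<\infty$, then $v_*<v_0$ and $\liminf B^*(v_0)/B^*(v_*)>1$. In the setting of Theorem 4(b), therefore, no tuning rule for the estimator of [1] can match Theorem 1. When $b=o(\ell)$, the squared boundaries have limiting ratio $v_0^2/v_*^2$. For $\sigma^2=1$ and $\phi=1/2$, this ratio is $\sqrt2$ at $\tau^2=1$ and about $5.46$ at $\tau^2=9$. It is unbounded as $\tau$ grows.

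### 3.4. Correlated Designs

For completeness, we record a version without sharp constants that covers correlated designs and the original criterion. Its proof follows the usual pattern of [7, 8]. Let $P$ project onto the columns of $Z_S$, and put
$$\beta^\circ=(Z_S^TZ_S)^{-1}Z_S^TZ\theta,\qquad b^\circ=\max_m\frac{\|Z_m^T(I-P)Z\gamma\|}{n}+\sqrt{\frac{\log(2M)}n}.$$

**Proposition 6.** *Let $Z$ be deterministic, $d_m\le g$, $K\le\bar K$, $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and $\|Z\gamma\|^2=O(n)$. Suppose that the eigenvalues of $Z_A^TZ_A/n$ are bounded away from zero and infinity, uniformly over $|A|\le2\bar K$. Let*
$$n(b^\circ)^2\ll\kappa_n\ll n\min_{m\in S}\|\beta_m^\circ\|^2,\qquad \bar K\kappa_n=o(n).$$
*Then the ordinary group SCAD, restricted to at most $\bar K$ factors and tuned by minimizing*
$$\log\big(\|Y-Z\hat\theta_\lambda\|^2/n\big)+\frac{\kappa_n}{n}\sum_{m\in\hat S_\lambda}d_m,$$
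*selects $S$ with probability tending to one.*

Taking $M=\bar K$ and $\beta$ fixed, $\gamma=\delta/\sqrt n$, and $\kappa_n=\log n$ recovers the conclusion of [1, Theorem 1] for nondegenerate designs.

## 4. ROC Regression

Let $Y_j=Z_j\theta_j+\varepsilon_j$, $j\in\{D,\bar D\}$, be independent diseased and nondiseased samples, each with $M$ covariates. As in [1], factor $m$ is the pair $(\theta_{Dm},\theta_{\bar Dm})$, and $\Theta(B)$ is defined by (2). Put $n=n_D+n_{\bar D}$. Run Stage 1 in each sample, use the sum of the two whitened losses in (6) and (7), and take $\hat v^2=\max_j n\hat v_j^2/n_j$.

**Corollary 7.** *Suppose that each sample satisfies (C1) and (C2), with error variance $\sigma_j^2$. Assume (C3), $n_j/n\to\pi_j>0$, and $M/n_j\to\phi_j$. Then Theorem 1, and Theorem 3 under its additional assumptions, hold with*
$$v_*^2=\max_j V(\sigma_j^2,\tau^2,\phi_j)/\pi_j.$$

## 5. Discussion

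Small effects raise the selection boundary in two ways. Individually, they compete with the large effects, which produces the term $b$ in (5). Collectively, they act as noise. The ordinary group SCAD pays their full variance $\tau^2$, whereas whitening reduces this to $v_*^2-\sigma^2$.

The sharp constants are proved only for independent Gaussian covariates. If $\phi>0$ and $Mb^2$ stays bounded, Theorem 1 still applies, but we do not claim that its constant is optimal. The results are asymptotic, and we have not studied finite-sample performance or the subsequent focused information criterion stage of [1].

## Supplement: Proofs

### S.1. Notation and Standard Facts

Write $|x|_\infty=\max_m\|x_m\|$. Remainders of vectors in $\mathbb R^d$ are measured in this norm. Let $x_{[m]}$ be $x$ with all factors except $m$ set to zero. Constants $c,C>0$ may change between occurrences, and "w.h.p." means with probability tending to one.

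For uniform statements, it suffices to treat an arbitrary sequence of parameters. Passing to a subsequence, assume $\|\gamma\|\to r\le\tau$, and put
$$v^2=V(\sigma^2,r^2,\phi),\qquad h_0=r^2/(\sigma^2+r^2).$$
Let $e=\gamma/\|\gamma\|$, or any fixed unit vector if $\gamma=0$. Define $w=Z\gamma+\varepsilon$ and
$$G_h=Z^TH_hZ/c_h,\quad E_h=G_h-I,\quad \eta_h=Z^TH_h\varepsilon/c_h,\quad \zeta_h=E_h\gamma+\eta_h.$$
Then $\operatorname{tr}E_h=0$ and
$$\tfrac12L_h(\beta+u)=\text{const}+\tfrac12u^TG_hu-u^T(\gamma+\zeta_h).$$

We use three standard facts.

- The nonzero singular values of $Z$ are within $\sqrt{\min(n,d)}+y$ of $\sqrt{\max(n,d)}$ with probability at least $1-2e^{-y^2/2}$ [20].
- If $0<\phi<\infty$, the spectrum of $ZZ^T/d$ obeys the Marchenko–Pastur law [21]. Its Stieltjes equation is (3), so that
$$n^{-1}\operatorname{tr}(\sigma^2I+r^2ZZ^T/d)^{-1}\to1/V(\sigma^2,r^2,\phi)\tag{S1}$$
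in probability. For $\phi=\infty$, (S1) follows from the first fact.
- If $X$ is spherically symmetric in a subspace of dimension $k$ and $x$ is a fixed unit vector, the spherical cap bound gives
$$\Pr\big(|x^TX|>\|X\|\sqrt{2y/k}\big)\le2e^{-y}.\tag{S2}$$

The matrix $Z(I-ee^T)$ is independent of $w$, and $e^TZ^Tw=n\|\gamma\|+O_P(\sqrt n)$. Hence, for some $\chi\sim\mathcal N(0,I_d)$,
$$\frac{Z^Tw}{n}=\gamma+\frac{\|w\|}{n}\chi+O_P(n^{-1/2})\,e,\qquad \frac{\|w\|^2}{n}=\sigma^2+r^2+o_P(1).\tag{S3}$$
In particular, $|Z^Tw/n|_\infty\le C\ell$ w.h.p.

### S.2. The Whitened Design

**Lemma 8.** *There is $\rho=C\sqrt{\bar K}\,\ell=o(1)$ such that, w.h.p., for all $h\in\mathcal H$:*

*(a) $\|(E_h)_{AA}\|\le\rho$ for every set $A$ of at most $2\bar K$ factors;*

*(b) $\|E_hx\|\le C\sqrt{d/n}\,\|x\|$ for every $x$ supported on $S$.*

*Moreover, $\max_{h\in\mathcal H}|e^TE_he|=o_P(\ell)$.*

*Proof.* Let $x_1,\dots,x_d$ be the eigenvalues of $Z^TZ$. Those of $G_h$ are the numbers $f_h(x_j)$ divided by their average, where
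$$f_h(x)=\frac{x}{1-h+hx/d},\qquad \frac{xf_h'(x)}{f_h(x)}=\frac{1-h}{1-h+hx/d}\in[0,1].\tag{S4}$$
If $\phi=0$, then w.h.p. all $x_j=n\{1+O(\sqrt{d/n})\}$, and so $\|E_h\|\le C\sqrt{d/n}$. If $\phi>0$, then w.h.p. all $x_j\le Cd$ and at least $cn$ of them exceed $cd$. By (S4), this gives $\|G_h\|\le Cd/n$, and hence $\operatorname{tr}G_h^2\le Cd^2/n$. In both cases, w.h.p. for all $h$,
$$\|E_h\|\le C\max\{\sqrt{d/n},\,d/n\},\qquad \|E_h\|_F\le Cd/\sqrt n.\tag{S5}$$

Condition on a spectrum satisfying (S5). For a fixed unit vector $x$, the variable $x^TE_hx$ has the law of $\omega^T\Lambda\omega$. Here $\Lambda$ is the diagonal matrix of eigenvalues of $E_h$, and $\omega=\chi/\|\chi\|$ with $\chi$ standard normal. Since $d\,\omega^T\Lambda\omega=\mathbb E(\chi^T\Lambda\chi\mid\omega)$, Jensen's inequality transfers the Chernoff bound for centered Gaussian quadratic forms. Thus, with probability at least $1-2e^{-y}$,
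$$|x^TE_hx|\le\min\left\{\|E_h\|,\ \frac{2\|E_h\|_F\sqrt y+2\|E_h\|y}{d}\right\}\le C\sqrt{y/n},\qquad 0<y\le n.$$
For the last inequality, use the first term when $d<y$ and the second otherwise.

Taking $y=2\log|\mathcal H|$ proves the final assertion. For (a), take $y=C\bar K\log M$ and a union bound over $h$ and over $1/4$-nets of the relevant spheres. These nets have at most $M^{2\bar K}9^{2g\bar K}$ points in total. Part (b) follows from (S5) if $\phi=0$. If $\phi>0$, it follows from (a) and $\|G_hx\|^2\le\|G_h\|\,x^TG_hx$. ∎

**Lemma 9.** *In probability, $\hat s^2\to\sigma^2+r^2$, $\hat v\to v$, and $(n/d)\|\zeta_{\hat h}\|^2\to v^2$. Also, $\|\eta_{\hat h}\|^2=O_P(d/n)$.*

*Proof.* We have $\ell=o(\lambda_0)$ and $\bar K\lambda_0^2\to0$. For $\Delta=\hat\beta-\beta$, the definition of the LASSO and (S3) give, w.h.p.,
$$\|Z\Delta\|^2/n\le\lambda_0(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).$$
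Thus $\|\Delta\|_1\le4\sqrt{gK}\|\Delta\|$. By [22, Theorem 1], w.h.p.,
$$\|Zx\|/\sqrt n\ge\|x\|/4-9\sqrt{\log d/n}\,\|x\|_1\quad\text{for all }x.$$
It follows that $\|\hat w-w\|^2/n\le CK\lambda_0^2\to0$ w.h.p. This proves the claim for $\hat s^2$.

If $\phi<\infty$, then $\|ZZ^T-dI\|=O_P(n)$, so $\hat w$ may be replaced by $w$ in $\hat r^2$. Now (S3) gives $\hat r^2\to r^2$, whence $\hat h\to h_0$ and $\hat v\to v$. If $\phi=\infty$, (4) gives $\hat v\to v$ whatever the value of $\hat h$. It remains to compute the norms.

*Case $\phi=\infty$.* Uniformly in $h$, $H_h=I+o_P(1)$ in operator norm and $c_h=n\{1+o_P(1)\}$. Therefore
$$\|\gamma+\zeta_h\|^2=w^TH_hZZ^TH_hw/c_h^2=(d/n)\{\sigma^2+r^2+o_P(1)\},$$
while $\|\gamma\|^2=o(d/n)$. The same calculation with $\varepsilon$ in place of $w$ bounds $\eta_h$.

*Case $\phi=0$.* Here $\eta_h=G_h(Z^TZ)^{-1}Z^T\varepsilon$. The column space of $Z$ is uniformly distributed and independent of $\varepsilon$, so $\|\eta_h\|^2=(d/n)\{\sigma^2+o_P(1)\}$ uniformly in $h$. Also $\|E_{\hat h}\gamma\|=o_P(\sqrt{d/n})$. For $r=0$ this follows from (S5). For $r>0$ we have $h_0>0$, and (S4) gives $\|E_{\hat h}\|=O_P((d/n)^{3/2})$.

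*Case $0<\phi<\infty$.* On a neighborhood of $h_0$ in $[0,1)$, the matrices $E_h$ and $\sqrt n\,Z^TH_h/c_h$ and their derivatives in $h$ have bounded operator norms w.h.p. This bounds $\eta_{\hat h}$ and lets us replace $\hat h$ by $h_0$.

By the invariance of $Z$ under left and right rotations, the law of $\|\zeta_{h_0}\|$ is unchanged if $\gamma$ and $\varepsilon$ receive independent uniform directions. Put $\Omega=\sigma^2I+r^2ZZ^T/d$ and $c'=\operatorname{tr}(Z^T\Omega^{-1}Z)/d$. Chebyshev's inequality, conditionally on $Z$ and $\|\varepsilon\|$, gives
$$\|\zeta_{h_0}\|^2=r^2\left(\frac{\operatorname{tr}G_{h_0}^2}{d}-1\right)+\frac{\sigma^2\operatorname{tr}(Z^T\Omega^{-2}Z)}{c'^2}+o_P(1)=\frac d{c'}-r^2+o_P(1).$$
Since $r^2c'=n-\sigma^2\operatorname{tr}\Omega^{-1}$, equations (S1) and (3) yield $n/c'\to v^2+r^2/\phi$. For $r=0$ this limit is immediate from the definition of $c'$. Hence $\|\zeta_{h_0}\|^2\to\phi v^2$. ∎

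**Lemma 10.** *On an enlarged probability space there are vectors $\chi_h\sim\mathcal N(0,I_d)$, $h\in\mathcal H$, such that $\zeta_{\hat h}=v\chi_{\hat h}/\sqrt n+o_P(\ell)$.*

*Proof.* For orthogonal $O$, replacing $Z$ by $ZO$ leaves $H_h$ and $c_h$ unchanged and sends $\eta_h$ to $O^T\eta_h$. If $Oe=e$, it also sends $\zeta_h$ to $O^T\zeta_h$. So $\eta_h$ is spherically symmetric in $\mathbb R^d$, and $\zeta_h^\perp=(I-ee^T)\zeta_h$ is spherically symmetric in $e^\perp$. Apply (S2) to each $\eta_h$ with $y=2\log|\mathcal H|$. Together with Lemmas 8 and 9, this gives $e^T\zeta_{\hat h}=o_P(\ell)$.

Independently of the data and of each other, let $\xi$ be standard normal and $Q^2$ be chi-squared with $d-1$ degrees of freedom. Then
$$\chi_h=Q\zeta_h^\perp/\|\zeta_h^\perp\|+\xi e$$
is standard normal, where a uniform direction is used if $\zeta_h^\perp=0$. By Lemma 9, $\|\zeta_{\hat h}^\perp\|/Q=\{v+o_P(1)\}/\sqrt n$. Since $\max_h|\chi_h|_\infty=O_P(\sqrt{\log M})$, the claim follows. ∎

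### S.3. The Fit on the Narrow Model

Let $\nu=1$ for the whitened procedure. The ordinary objective, multiplied by $n/c_0$, is $L_0/2+\nu\sum_m p_\lambda$ with $\nu=n/c_0$. In either case, $\nu$ is a function of $ZZ^T$ and tends to one in probability.

The map $x\mapsto p_\lambda(\|x\|)+\|x\|^2/\{2(a-1)\}$ is convex. By Lemma 8(a), w.h.p. the objective $L_h/2+\nu\sum_m p_\lambda$ is therefore strongly convex on every subspace of at most $2\bar K$ factors. Its modulus is at least $1-\rho-\nu/(a-1)\ge c$.

Let $\beta+u$, with $u=u_{h,\lambda}$, be its minimizer among vectors supported on $S$. Define
$$T=T_{h,\lambda}=\theta+\zeta_h-E_hu.\tag{S6}$$
The negative gradient of $L_h/2$ at $\beta+u$ equals $T-(\beta+u)$.

The next lemma shows that the last term of (S6) is negligible. It uses a leave-one-out argument, as in [23]. Whitening destroys the independence of the columns, so we use rotations in its place.

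**Lemma 11.** *Let $\tilde h$ be a random element of $\mathcal H$ with $|\zeta_{\tilde h}|_\infty=O_P(\ell)$. For every fixed $C_0$,*
$$\sup_{0\le\lambda\le C_0\ell}|E_{\tilde h}u_{\tilde h,\lambda}|_\infty=o_P(\ell).$$

*Proof.* First fix $h$ and $\lambda$, and omit these subscripts. For each $m\le M$, let $u^{(m)}$ minimize
$$\tfrac12x^TGx-x^T(\zeta-E\gamma_{[m]})+\nu\sum_{k\in S\setminus\{m\}}p_\lambda(\|\beta_k+x_k\|)$$
over $x$ supported on $S\setminus\{m\}$. Set $u^{(m)}=0$ if the corresponding block of $G$ has an eigenvalue at most $\nu/(a-1)$.

Let $\mathcal V_m$ be spanned by $\gamma-\gamma_{[m]}$ and the coordinates in $S\setminus\{m\}$. Its dimension is at most $gK+1=o(d)$, and the coordinates of factor $m$ lie in $\mathcal V_m^\perp$. If an orthogonal $O$ fixes $\mathcal V_m$ pointwise, replacing $Z$ by $ZO$ leaves $u^{(m)}$ unchanged and sends $Eu^{(m)}$ to $O^TEu^{(m)}$. The projection of $Eu^{(m)}$ on $\mathcal V_m^\perp$ is thus spherically symmetric. By (S2) with $y=4\log M$ and Lemma 8(b), w.h.p.,
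$$\|(Eu^{(m)})_m\|\le C\sqrt{\log M/d}\,\|Eu^{(m)}\|\le C\ell\|u^{(m)}\|.\tag{S7}$$
This holds simultaneously for all $m$, all $h\in\mathcal H$, and all $\lambda$ in a grid of $[0,C_0\ell]$ with spacing $\ell/M$. We may now take $h=\tilde h$.

The vector $u-u_{[m]}$ solves the problem defining $u^{(m)}$, with $\zeta-Eu_{[m]}$ in place of $\zeta-E\gamma_{[m]}$. On $S\setminus\{m\}$, these linear terms differ by at most $\rho(\|u_m\|+b)$ in Euclidean norm. Strong convexity gives, for large $n$,
$$\|u-u^{(m)}\|\le\|u_m\|+C\rho(\|u_m\|+b)\le2\|u_m\|+b.\tag{S8}$$
Stationarity gives $\|(\zeta-Gu)_m\|\le\nu\lambda$ for $m\in S$. Consequently, uniformly in $\lambda$,
$$\|u\|=O_P(\sqrt K\ell)=o_P(1),\qquad |u|_\infty\le|Eu|_\infty+O_P(\ell).$$
By (S8), $\max_m\|u^{(m)}\|=o_P(1)$. Combining (S7), (S8), and Lemma 8(a), we obtain
$$|Eu|_\infty\le o_P(\ell)+\rho(2|u|_\infty+b)\le o_P(\ell)+2\rho|Eu|_\infty.$$
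This proves the claim on the grid.

Finally, $p_\lambda-p_{\lambda'}$ is $2|\lambda-\lambda'|$-Lipschitz. Strong convexity gives $\|u_\lambda-u_{\lambda'}\|\le C\sqrt K|\lambda-\lambda'|$. Moving to the nearest grid point thus changes $|Eu|_\infty$ by at most $C\rho\ell$. ∎

### S.4. Proofs of Theorems 1 and 4(a)

Take $h=\hat h$. For both $\lambda=0$ and $\lambda=\hat t$, Lemmas 9–11 give
$$T=\theta+v\chi_{\hat h}/\sqrt n+o_P(\ell).$$
Since $\Pr(\|\chi_{h,m}\|>\sqrt g+y)\le e^{-y^2/2}$, every nonempty deterministic set $A$ of factors satisfies
$$\max_{h\in\mathcal H}\max_{m\in A}\|\chi_{h,m}\|\le\sqrt{2\log|A|}+o_P(\sqrt{\log M}).$$
At most $N$ factors have $\|\gamma_m\|>\tau/\sqrt n$, and $\tau/\sqrt n=o(\ell)$. Apply the last display to these factors, to the other factors outside $S$, and to $S$. As $v\le v_*$,
$$\max_{m\notin S}\|T_m\|\le t(v)+o_P(\ell),\qquad \min_{m\in S}\|T_m\|\ge(1+2\alpha)t(v)-o_P(\ell).\tag{S9}$$
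Here $t(v)\asymp\ell$ and $\hat t=(1+\alpha)t(v)+o_P(\ell)$.

*The path contains $S$.* We use the primal–dual witness construction of [24] at $\lambda=\hat t$. By (S9), w.h.p. $\|T_m\|<\lambda$ for all $m\notin S$, so $\beta+u$ is stationary for (6) on $\mathbb R^d$. None of its factors in $S$ vanishes, since that would force $\|T_m\|\le\lambda$. For any $A$ with $|A|\le\bar K$, the objective is strongly convex on the factors in $S\cup A$. Hence $\beta+u$ is the only minimizer, and the only stationary point, with at most $\bar K$ factors. Thus $\hat S_{\hat t}=S$.

For the unconstrained group LASSO, all minimizers have the same loss gradient. The strict inequalities confine their supports to $S$, and the same conclusion follows.

*The criterion prefers $S$.* Now take $\lambda=0$, so that $\tilde\theta=\beta+u$ is the refit on $S$. Then $T_m=\tilde\theta_m$ on $S$, and $T_m$ is the negative gradient of $L_{\hat h}/2$ off $S$. If $\vartheta$ is supported on $A$ with $|A|\le\bar K$, then
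$$\begin{aligned}L_{\hat h}(\vartheta)-L_{\hat h}(\tilde\theta)&\ge(1-\rho)\|\vartheta-\tilde\theta\|^2-2\sum_{m\in A\setminus S}T_m^T\vartheta_m\\&\ge(1-\rho)\sum_{m\in S\setminus A}\|T_m\|^2-\frac1{1-\rho}\sum_{m\in A\setminus S}\|T_m\|^2.\end{aligned}$$
By (S9), w.h.p. this exceeds $\hat t^{\,2}(|S|-|A|)$ for all such $A\ne S$ simultaneously. Theorem 1 follows.

For the ordinary procedure, $\gamma+\zeta_0=\nu Z^Tw/n$. By (S3) and Lemma 11, uniformly in $\lambda\le C_0\ell$,
$$T_{0,\lambda}=\theta+\sqrt{\sigma^2+r^2}\,\chi/\sqrt n+o_P(\ell).\tag{S10}$$
The preceding argument applies with $\sqrt{\sigma^2+r^2}\le v_0$ in place of $v$. The factor $\nu\to1$ does not affect the strict inequalities. This proves Theorem 4(a). ∎

### S.5. Proofs of Theorems 4(b) and 3

**A common construction.** Let $\bar v=v_0$ for Theorem 4(b) and $\bar v=v_*$ for Theorem 3. The classes $\Theta(B)$ decrease in $B$, so we may assume $\alpha<1/4$ and $B=(1-\alpha)B^*(\bar v)$. Let $v_1$ be $\bar v$ computed with $\tau_1$ in place of $\tau$. Fix $\tau_1\in(0,\tau)$ close enough to $\tau$ that $B\le(1-\alpha/2)B^*(v_1)$.

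Let $(b_0,N_0)$ be $(0,M)$ or $(b,N)$, according to which term attains the maximum in $t(v_1)$. Put
$$J=\left\lceil N_0/\log^2M+\min(\ell^{-1},\sqrt M)\right\rceil.$$
Then $J\to\infty$, $J=o(M)$, $Jb_0^2\to0$, and $\log J\ge\log N_0-2\log\log M$. For large $n$, therefore,
$$0<\Delta:=B-b_0\le\frac{v_1}{\sqrt n}\left(\sqrt{2\log K}+\sqrt{2\log J}\right)-c\ell.\tag{S11}$$
Fix a set $\mathcal C$ of $K+J$ factors, which will contain $S$. The first coefficient of a factor is $B$ on $S$ and $b_0$ on $\mathcal C\setminus S$. The other coefficients in $\mathcal C$ are zero.

**Proof of Theorem 4(b).** Fix $S\subset\mathcal C$. Give each factor outside $\mathcal C$ the norm $\tau_1/\sqrt{M-K-J}$, which is eventually at most $b$. Then $\theta\in\Theta(B)$ for large $n$, and $r=\tau_1$.

Because $\|\theta\|=O(1)$ and $|\theta|_\infty=O(\ell)$, (S3) applied to $Y$ gives $|Z^TY/n|_\infty\le C_0\ell$ w.h.p., for some $C_0$. For $\lambda>C_0\ell$, zero is then stationary. By strong convexity, there is no other stationary point supported in $S$.

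For $\lambda\le C_0\ell$, a stationary point $\vartheta$ with support $S$ must equal $\beta+u_{0,\lambda}$. Off $S$ it satisfies $\|T_m\|\le\nu\lambda$, and on $S$,
$$\|T_m\|=\|\vartheta_m\|+\nu p_\lambda'(\|\vartheta_m\|)\ge\nu\lambda.$$
In (S10), take the factor in $S$ whose first coordinate of $\chi$ is smallest. Its other coordinates of $\chi$ are $O_P(1)$, and $B\ge v_1\sqrt{2\log K/n}$. Take also the factor in $\mathcal C\setminus S$ whose first coordinate is largest. Uniformly in $\lambda\le C_0\ell$,
$$\min_{m\in S}\|T_m\|\le B-v_1\sqrt{2\log K/n}+o_P(\ell),$$
$$\max_{m\notin S}\|T_m\|\ge b_0+v_1\sqrt{2\log J/n}-o_P(\ell).$$
By (S11), w.h.p. the minimum is below the maximum. This contradicts stationarity. ∎

**Proof of Theorem 3.**

*Step 1: the prior.* Choose $S$ uniformly among the $K$-subsets of $\mathcal C$. Let $U$ be the design matrix of the factors outside $\mathcal C$, and let $\Gamma$ be their coefficient vector. If $\phi=0$, set $\Gamma=0$.

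Otherwise, let $\Gamma'$ have independent $\mathcal N(0,\tau_1^2/d)$ coordinates. Obtain each coordinate of $\Gamma$ from that of $\Gamma'$ by the quantile transform to the same law conditioned on $[-b/\sqrt g,b/\sqrt g]$. Then $|\Gamma_j|\le|\Gamma_j'|$. As $db^2\to\infty$, dominated convergence gives $\mathbb E(\Gamma_j-\Gamma'_j)^2=o(1/d)$. In both cases, $\theta\in\Theta(B)$ with prior probability tending to one.

Let $x_m$ be the first column of factor $m$, and put $W=U\Gamma+\varepsilon$. Then
$$Y-b_0\sum_{m\in\mathcal C}x_m=\Delta\sum_{m\in S}x_m+W.$$
Condition on $U$. If $\phi>0$, we may assume that $\|U\|^2\le Cd$ and, by (S1), that
$$\operatorname{tr}(\sigma^2I+\tau_1^2UU^T/d)^{-1}=n\{v_1^{-2}+o(1)\}.$$

Write $e^{-\psi}$ for the density of $W$. Log-concavity is preserved by linear maps and convolution [25]. This fact and differentiation of the Gaussian convolution give
$$\sigma^2\nabla\psi(W)=\mathbb E(\varepsilon\mid W),\qquad 0\preceq\nabla^2\psi\preceq\sigma^{-2}I.\tag{S12}$$
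By the Brascamp–Lieb inequality [25], conditioning a normal law on an interval does not increase its Poincaré constant. Tensorization and $\|U\|^2\le Cd$ then give, for smooth $f$,
$$\operatorname{Var}f(W)\le C\,\mathbb E\|\nabla f(W)\|^2.\tag{S13}$$
For $\phi=0$, this is the Gaussian Poincaré inequality.

*Step 2: the Fisher information.* We claim that
$$\mathcal I:=\mathbb E\|\nabla\psi(W)\|^2=n\{v_1^{-2}+o(1)\}.$$
This is immediate if $\phi=0$. Otherwise put $W'=U\Gamma'+\varepsilon$. The coordinates of $\Gamma-\Gamma'$ are independent and centered, so $\mathbb E\|W-W'\|^2=o(n)$.

By (S12), which also applies to the law of $W'$, the posterior mean of $\varepsilon$ is a 1-Lipschitz function of the observation in both models. Applying each posterior mean function in the other model shows that the two root minimum mean squared errors differ by $o(\sqrt n)$. Their squares are $n\sigma^2-\sigma^4\mathcal I$ and $n\sigma^2-\sigma^4\mathcal I'$, where $\mathcal I'$ is the trace in Step 1. This proves the claim.

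By (S12) and (S13), $\|\nabla\psi(W)\|$ has bounded variance. Hence
$$\|\nabla\psi(W)\|=\sqrt n\{v_1^{-1}+o_P(1)\}.\tag{S14}$$

*Step 3: a random shift.* Put $q=\sqrt n\Delta=O(\sqrt{\log M})$ and
$$R(y)=\psi(W+y)-\psi(W)-y^T\nabla\psi(W).$$
Let $y\sim\mathcal N(0,2\Delta^2I)$ be independent of $W$. Write $\mathrm{Ent}$ for differential entropy and $\mathrm{KL}$ for the Kullback–Leibler divergence between laws. Then
$$\mathbb ER(y)=\mathrm{Ent}(W+y)-\mathrm{Ent}(W)+\mathrm{KL}(W+y\,\|\,W)\le\Delta^2\mathcal I+n\Delta^4/\sigma^4.$$
The first bound is de Bruijn's identity [26]: under added Gaussian variance, entropy grows at half the Fisher information, which is nonincreasing. The second follows by data processing from the divergence between $\mathcal N(0,(\sigma^2+2\Delta^2)I)$ and $\mathcal N(0,\sigma^2I)$.

By (S12), the gradients of $R$ in $W$ and in $y$ have norms at most $2\|y\|/\sigma^2$. The product Poincaré inequality gives $\operatorname{Var}R(y)=O(q^2)$. Since $\Delta\to0$,
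$$R(y)\le q^2\{v_1^{-2}+o(1)\}+O_P(q).\tag{S15}$$

*Step 4: exchanging two factors.* Let $\omega$ be the unit vector in the direction of $\nabla\psi(W)$. Given $(U,W,S)$, the variables $\xi_m=x_m^T\omega$, $m\in\mathcal C$, are independent standard normal. Let $i$ minimize $\xi_m$ over $S$. For a fixed $k$, let $j$ index one of the $k$ largest values over $\mathcal C\setminus S$. Then
$$\xi_j-\xi_i=\sqrt{2\log K}+\sqrt{2\log J}+O_P(1).$$

Put $y'=\Delta(x_i-x_j)$. The indices $i,j$ are independent of the components of the columns orthogonal to $\omega$. Replacing the component of $y'$ along $\omega$ by a fresh $\mathcal N(0,2\Delta^2)$ variable therefore produces a vector $y$ as in Step 3. We have $\|y-y'\|=O_P(q\ell)$ and $\|y\|+\|y'\|=O_P(q)$. By (S12), $R(y')-R(y)=o_P(q^2)$.

The log posterior odds of $(S\setminus\{i\})\cup\{j\}$ against $S$ equal $\psi(W)-\psi(W+y')$. By (S14) and (S15), this is
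$$\Delta\|\nabla\psi(W)\|(\xi_j-\xi_i)-R(y')\ge\frac q{v_1}\left\{\sqrt{2\log K}+\sqrt{2\log J}-\frac q{v_1}-o_P(\sqrt{\log M})\right\}.$$
It is positive w.h.p. by (S11).

Thus, w.h.p., at least $k$ sets have larger posterior probability than $S$, so the posterior probability of $S$ is at most $1/k$. For any selector, the probability that it is correct and that its output has posterior probability at most $1/k$ is itself at most $1/k$. Its Bayes success probability is therefore at most $1/k+o(1)$, uniformly over selectors. Since $k$ is arbitrary and the prior concentrates on $\Theta(B)$, the theorem follows. ∎

### S.6. Proof of Proposition 6

Let $\tilde\theta$ be the least squares fit on $S$. Put $\tilde\sigma^2=\|Y-Z\tilde\theta\|^2/n$, $\hat b=|Z^T(Y-Z\tilde\theta)/n|_\infty$, and $\lambda=\sqrt{\kappa_n/n}$. Gaussian tail bounds give $\hat b=O_P(b^\circ)=o_P(\lambda)$ and $\max_{m\in S}\|\tilde\theta_m-\beta_m^\circ\|=O_P(b^\circ)$. Hence $\min_{m\in S}\|\tilde\theta_m\|/\lambda\to\infty$ in probability. Also $c\le\tilde\sigma^2\le C$ w.h.p.

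For $\vartheta$ with support $A$ and $|A|\le\bar K$,
$$\|Y-Z\vartheta\|^2/n-\tilde\sigma^2\ge c\|\vartheta-\tilde\theta\|^2-2\hat b\sum_{m\notin S}\|\vartheta_m\|.\tag{S16}$$
For factors outside $S$, w.h.p. $cx^2/2-\hat bx+p_\lambda(x)>0$ for all $x>0$. A factor in $S$ can lower its penalty, by at most $(a+1)\lambda^2/2$, only if $\|\vartheta_m\|<a\lambda$. In that case $\|\vartheta_m-\tilde\theta_m\|\gg\lambda$. Thus $\hat\theta_\lambda=\tilde\theta$ w.h.p.

Put $k_-=|S\setminus A|$ and $k_+=|A\setminus S|$. Minimizing (S16) factor by factor gives, w.h.p. for all such $\vartheta$,
$$\|Y-Z\vartheta\|^2/(n\tilde\sigma^2)\ge1+\lambda^2(4gk_--k_+/4).$$
We have $\bar K\lambda^2\to0$, and $\log(1+x-y)\ge x/2-2y$ for small $x,y\ge0$. The criterion at $\vartheta$ therefore exceeds that at $\tilde\theta$ by at least $\lambda^2(gk_-+k_+/2)$. This is positive unless $A=S$. ∎

### S.7. Proof of Corollary 7

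Lemmas 8–10 do not use the lower bound $B$, so they apply to each sample. The joint matrix $G$ is block diagonal by sample and inherits Lemma 8.

In Lemma 11, rotate one sample's design at a time, fixing the coordinates in $S\setminus\{m\}$ and that sample's part of $\gamma-\gamma_{[m]}$. The joint vector $u^{(m)}$ is unchanged, so (S7) holds for both coordinates of factor $m$. The union bound is now over $\mathcal H^2$, and the rest of that proof is the same.

We obtain $\|T_m-\theta_m\|\le v_*\|\chi_{\hat h,m}\|/\sqrt n+o_P(\ell)$ uniformly in $m$, where $\chi_{h,m}\sim\mathcal N(0,I_2)$ for each $h\in\mathcal H^2$. The same bound holds with $v_*$ replaced by the limit $v\le v_*$ of $\hat v$. This yields (S9), and Section S.4 completes the upper bound.

For the lower bound, apply Theorem 3 to the sample attaining the maximum in $v_*^2$, and set the other sample's coefficients to zero. That other sample carries no information about $S$. Since $\log\min(M,n_j)=\log N+O(1)$, the two boundaries agree up to a factor $1+o(1)$. ∎
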